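# BOUNDS ON THE RISK SAVED BY MINIMAX ESTIMATORS OF A MULTIPLE REGRESSION COEFFICIENT VECTOR WITH THREE OR MORE NORMAL PREDICTORS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A response and $p\ge3$ predictors are jointly normal with unknown mean and covariance matrix. The regression vector is estimated from $n+1$ observations, $n\ge p+3$, under Stein's prediction loss. We rate a minimax estimator by the constant $K$ in the risk $K/\tau$ that it is guaranteed to save over least squares, $\hat\beta_0$, as the signal-to-noise ratio $\tau$ tends to infinity.

We find the largest such constant among minimax estimators $\phi(R^2)\hat\beta_0$, and an estimator that attains it. No minimax estimator of any form exceeds it by more than the factor $1+1/[(n-p)(n-p-2)]$. For fixed $p$ and $n\to\infty$, the best attainable factor is
$$1+\frac{2(p^2-1)}{3(p+2)}\,n^{-4}+o(n^{-4}).$$
We also show that the largest possible limit of a minimax shrinkage function is exactly $(n-2)/(n-p-1)$ times the bound imposed by Lin and Bodo.

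*AMS subject classifications.* Primary 62C20; secondary 62J07.

*Key words and phrases:* Random predictors, minimax, shrinkage, multiple correlation, triangular group, risk lower bound.

## 1. Introduction.

We study how much risk can be saved over least squares when the response and the predictors are jointly normal. Stein (1960) proved that $\hat\beta_0$ is minimax but inadmissible for $p\ge3$. He improved on it by estimators $\phi(R^2)\hat\beta_0$, where $R$ is the sample multiple correlation. We say that such estimators have *Stein's form*. With $F=R^2/(1-R^2)$, Lin and Bodo (1973) considered the class
$$[1-t(F)/F]\hat\beta_0,\qquad t\text{ nondecreasing},\quad 0\le t\le\frac{2(p-2)}{n-p+2}.\tag{1.1}$$
It extends the minimax estimators of Baranchik (1973), in which $t$ is constant. See also Zidek (1978) and Takada (1979).

These papers give sufficient conditions for an improvement. The closest result on the largest improvement appears to be that of Dicker (2013). He showed that a scalar multiple of $\hat\beta_0$ is asymptotically optimal among linearly equivariant estimators when $p/n$ has a limit below one. The Hunt–Stein theorem fails for the full linear group, so optimality in that class does not by itself limit other estimators. Our bounds hold at fixed $n$ and $p$, and for minimax estimators of every form.

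Assume $p\ge3$ and $n\ge p+3$. Let $K(\delta)$ be the lower limit, as $\tau\to\infty$, of $\tau$ times the saving guaranteed by $\delta$. It is the counterpart of the constant $(p-2)^2$ in Stein's (1956) treatment of a normal mean. We prove the following.

1. Among minimax estimators of Stein's form, the largest value of $K(\delta)$ is
$$K_0=\frac{n-p}{n-p+2}\cdot\frac{n-2}{n-4}\cdot\Big(\frac{p-2}{n-p-1}\Big)^2.\tag{1.2}$$
If $p>n/2$, minimax estimators in the class (1.1) reach at most the fraction $4(p-1)(n-p-1)/(n-2)^2$ of $K_0$.

2. Every minimax estimator has $K(\delta)\le K_0/(1-\epsilon^2)$, where
$$\epsilon=\frac{p-1}{(n-p-1)(n-2)-1}\le\frac1{n-p-1}.\tag{1.3}$$
The same factor bounds the advantage over Stein's form at all signal strengths simultaneously, once savings are averaged over a beta distribution of $\tau$.

3. For fixed $p$ and large $n$, some minimax estimators do exceed $K_0$. The largest relative excess has the order $n^{-4}$ of $\epsilon^2$, and we find its leading coefficient.

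For example, if $p=90$ and $n=100$, the class (1.1) reaches less than 34% of $K_0$, and no minimax estimator exceeds $K_0$ by 1.1%. If $p=5$ and $n=20$, none exceeds it by 0.03%.

Section 2 fixes notation, and Section 3 derives an exact formula for an average of the risk. Section 4 treats Stein's form. The bounds for all minimax estimators are in Section 5, and the exact asymptotic excess is in Section 6. Section 7 adds the intercept, and Section 8 contains remarks.

## 2. Statement of the Problem.

We observe $n+1$ independent vectors $(X^{(1)},X^{(2)\prime})'$ from $N_{p+1}(\mu,\Sigma)$, the first coordinate being the response. Let $\bar X$ be their mean and $A$ the matrix of centered sums of squares and products. Put
$$\beta=\Sigma_{22}^{-1}\Sigma_{21},\qquad \sigma^2=\sigma_{11}-\Sigma_{12}\beta,\qquad \tau=\beta'\Sigma_{22}\beta/\sigma^2 .$$
Write $A_{22}=U'U$, with $U$ upper triangular and with positive diagonal, and put
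$$\hat\beta_0=A_{22}^{-1}A_{21},\qquad z=U\hat\beta_0,\qquad S=a_{11}-|z|^2,\qquad F=|z|^2/S .$$
**Throughout, $p\ge3$ and $m=n-p\ge3$.** We abbreviate
$$N=n-2,\qquad v=\frac p{m-1},\qquad r=\frac{p-1}{m-1},\qquad c=\frac{p-2}{m+2},$$
so that $1+r=N/(m-1)=Nv/p$.

The loss is $(\delta-\beta)'\Sigma_{22}(\delta-\beta)/\sigma^2$. By Stein (1960), $\hat\beta_0$ is minimax with constant risk $v$. Define the *guaranteed saving* of an estimator $\delta$, and its constant, by
$$\gamma_\delta(\tau)=v-\sup\{R(\delta;\mu,\Sigma):\beta'\Sigma_{22}\beta/\sigma^2=\tau\},\qquad K(\delta)=\liminf_{\tau\to\infty}\tau\gamma_\delta(\tau).$$
Thus $\delta$ is minimax if and only if $\gamma_\delta\ge0$. Let $K^*$ be the supremum of $K(\delta)$ over all minimax estimators.

The *averaged saving* is
$$\bar\gamma_\delta(g)=E\gamma_\delta(gY),\qquad Y\sim\mathrm{Beta}\big(\tfrac p2,\tfrac{m-2}2\big),\quad g>0.$$
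The squared coefficient of variation of $Y$ is $2(m-2)/(pn)$, and $EY^{-1}=(n-4)/(p-2)$.

The letter $u$ denotes a unit vector in $\mathbb R^p$, and $\langle\cdot\rangle$ denotes the uniform average over $u$.

## 3. Triangular Transformations and an Averaging Formula.

Consider the group of maps
$$X^{(1)}\to aX^{(1)}+d_1,\qquad X^{(2)}\to CX^{(2)}+d_2,$$
where $a>0$ and $C$ is lower triangular with positive diagonal. It preserves the loss and $\tau$. Its equivariant estimators based on $(\bar X,A)$ are
$$U^{-1}[z-k(z,S)],\qquad k(az,a^2S)=a\,k(z,S).\tag{3.1}$$
Stein's form corresponds to $k=b(F)z$.

Each orbit contains a point with $\mu=0$, $\Sigma_{22}=I$, $\sigma=1$ and $\beta=\theta$, where $|\theta|^2=\tau$. At that point $z=U\theta+e$, and $U$, $e\sim N(0,I)$ and $S\sim\chi^2_m$ are independent. The matrix $U$ has the Bartlett law $\mathcal B_n$, where $\mathcal B_\nu$ has density proportional to $\prod_i u_{ii}^{\nu-i}\exp(-\frac12\operatorname{tr}UU')$. With $B=UU'$, the saving of (3.1) is
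$$G_k(\theta)=E[2e'B^{-1}k-k'B^{-1}k].\tag{3.2}$$

The first lemma is a version of the Hunt–Stein theorem (compare Kiefer, 1957).

**LEMMA 3.1.** For every minimax $\delta$ there is an estimator (3.1) with $G_k(\theta)\ge\gamma_\delta(|\theta|^2)$ for all $\theta$.

**PROOF.** Consider the estimators based on $(\bar X,A)$ whose risk is at most $v-\gamma_\delta(\tau)$ at every parameter point. This set is convex and invariant, and it is nonempty by the Rao–Blackwell theorem. In the $L^2$ space of any fixed parameter point it is bounded and, by Fatou's lemma, closed. Hence it is weakly compact.

Its weak topology is generated by integrals against continuous functions of compact support, so each group element acts continuously and affinely on it. The group is solvable. Applying the Markov–Kakutani theorem along the derived series gives a fixed point. For this estimator $d$, the function $Ud/\sqrt S$ is almost invariant. By Fubini's theorem it equals a function of $z/\sqrt S$ almost everywhere. ∎

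We next construct a prior for $\theta$. The idea of choosing a prior that restores spherical symmetry after a triangular reduction goes back to work on testing, in particular Giri and Kiefer (1964). The independence below is of the type studied by Olkin and Rubin (1964).

Let $E^*$ refer to independent variables $U_0\sim\mathcal B_{n-3}$, $\xi\sim N(0,I)$, $e\sim N(0,I)$ and $S\sim\chi_m^2$. Under $E^*$, define $B_0$, $B$, the upper triangular $U$, and $\zeta$ by
$$B_0=U_0U_0',\qquad B=B_0+\xi\xi'=UU',\qquad \zeta=U^{-1}\xi .$$

**LEMMA 3.2.** Under $E^*$, $U$ and $\zeta$ are independent, $U\sim\mathcal B_N$, and $|\zeta|^2$ has the law of $Y$. Also, $U_0^{-1}\xi$ is a function of $\zeta$.

**PROOF.** We have $U_0=UV$, where $V$ is upper triangular and $VV'=I-\zeta\zeta'$. Hence $U_0^{-1}\xi=V^{-1}\zeta$.

The map $U\mapsto UU'$ has Jacobian $2^p\prod u_{ii}^i$. Changing variables successively to $(B_0,\xi)$, $(B,\xi)$ and $(U,\zeta)$ gives a density proportional to
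$$\prod_i u_{ii}^{n-2-i}\,e^{-\operatorname{tr}UU'/2}\cdot\prod_i V_{ii}^{\,n-3-2i},\qquad|\zeta|<1 .$$
This proves the independence and gives the law of $U$. Finally, $|\xi|^2=|U\zeta|^2$ is the product of $|\zeta|^2$ and an independent $\chi^2_N$ variable. So $|\zeta|^2$ has the moments of $Y$. ∎

We take $\theta=\sqrt g\,\zeta$ and put $\lambda=1/(1+g)$. Under $E^*$, $U\theta$ is $N(0,\frac{1-\lambda}{\lambda}I)$, as it is under the prior of Lin and Bodo. Their prior depends on the design, whereas $\theta$ is here independent of it. This independence lets us use the prior to bound the unconditional risk.

Put $H=\operatorname{adj}B/E^*\det B$. The law $\mathcal B_n$ has density $\det B/E^*\det B$ with respect to $\mathcal B_N$. Therefore, for bounded $w=w(\zeta)\ge0$,
$$E^*[w\,G_k(\sqrt g\,\zeta)]=E^*[w\,(2e'Hk-k'Hk)],\qquad z=\sqrt g\,\xi+e,\tag{3.3}$$
provided $E^*k'Hk<\infty$. This proviso holds whenever the risk of (3.1) is bounded on $|\theta|^2\le g$.

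Let $W$ and $P$ be diagonal, with entries
$$W_i=\frac{n-1}{(n-i)(n-i-1)},\qquad P_i=\frac{m-2}{(n-i-1)(n-i-2)}.\tag{3.4}$$
Then $\operatorname{tr}W=v$ and $\operatorname{tr}P=p/N$. Put $D_\lambda=\lambda W+(1-\lambda)P$.

**LEMMA 3.3.** There is a linear map $\mathcal L$ on symmetric matrices such that
$$E^*(H\mid\xi)=P+\mathcal L(\xi\xi'),\qquad \mathcal L(\xi\xi')\succeq0,\qquad \mathcal L(\xi\xi')\xi=0,\qquad \mathcal L(I)=W-P.\tag{3.5}$$
If $E^*k'Hk<\infty$, then, with $z\sim N(0,I/\lambda)$,
$$E^*G_k(\sqrt g\,\zeta)=E^*\big[2\lambda z'Wk-k'D_\lambda k-\lambda(1-\lambda)k'\mathcal L(zz')k\big].\tag{3.6}$$
For $\delta=[1-b(F)]\hat\beta_0$ this becomes
$$N\bar\gamma_\delta(g)=E^*\big[\lambda|z|^2\{2(1+r)b-rb^2\}-|z|^2b^2\big].\tag{3.7}$$

**PROOF.** Let $\nu\ge p+2$. Under $\mathcal B_\nu$, the matrix $EB^{-1}$ is diagonal, by symmetry under sign changes. Its first $j$ entries sum to the expected trace of an inverse Wishart matrix of order $j$, which is $j/(\nu-j-1)$. Its $i$th entry is therefore $(\nu-1)/[(\nu-i)(\nu-i-1)]$.

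The case $\nu=n$ gives $E^*H=W$. The case $\nu=n-1$, with $E^*\det B_0/E^*\det B=(m-2)/N$, gives $E^*\operatorname{adj}B_0/E^*\det B=P$. Now
$$\operatorname{adj}B=\operatorname{adj}B_0+\det B_0\,\big[(\xi'B_0^{-1}\xi)B_0^{-1}-B_0^{-1}\xi\xi'B_0^{-1}\big].$$
The last term is linear in $\xi\xi'$, annihilates $\xi$, and is nonnegative definite by the Cauchy–Schwarz inequality. This proves (3.5).

Given $z$, the vector $\xi$ is $N(\sqrt g\,\lambda z,\lambda I)$. Hence
$$E^*(H\mid z)=D_\lambda+\lambda(1-\lambda)\mathcal L(zz'),$$
$$E^*(He\mid z)=E^*(H\mid z)z-\sqrt g\,P\,E^*(\xi\mid z)=\lambda Wz .$$
Substitution in (3.3) gives (3.6). For $k=bz$ the term in $\mathcal L$ vanishes, and averaging over the direction of $z$ gives (3.7). ∎

## 4. Minimax Estimators of Stein's Form.

We begin with a risk identity. Unbiased estimates of risk for this problem were obtained by Zidek (1978) using zonal polynomials. Let $E_\tau^*$ refer to $z=U\theta+e$ with $U\sim\mathcal B_N$ and a fixed $\theta$, $|\theta|^2=\tau$.

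**LEMMA 4.1.** Let $\delta=[1-b(F)]\hat\beta_0$, where $b$ is continuously differentiable and $b$, $Fb$ and $Fb'$ are bounded. Then $N\gamma_\delta(\tau)=E^*_\tau\mathcal D(F)$, where
$$\mathcal D=2p(1+r)b-rpb^2-(m-2)Fb^2+4Fb'(1+r-rb+Fb).$$

**PROOF.** Write $|z|^2b^2=SFb^2$ in (3.7), and use the chi-square identities
$$E^*[\lambda|z|^2f(F)]=E^*[pf+2Ff'],\qquad E^*[Sf(F)]=E^*[mf-2Ff'].$$
They give $N\bar\gamma_\delta(g)=E^*\mathcal D$. So the continuous function $\Delta(\tau)=N\gamma_\delta(\tau)-E^*_\tau\mathcal D$ satisfies
$$\int_0^g\Delta(\tau)\,\tau^{p/2-1}(g-\tau)^{m/2-2}\,d\tau=0\qquad\text{for all }g>0.$$
Fractional integration of order $(m-2)/2$ is injective, so $\Delta=0$. ∎

**THEOREM 4.2.**

i) If $t$ is nondecreasing and $0\le t\le2c$, then the following estimator is minimax:
$$\delta_t=\frac{F-t(F)}{F+r\,t(F)}\,\hat\beta_0.\tag{4.1}$$

ii) For $t\equiv c$ we have $K(\delta_c)\ge K_0$ and, for all $\tau$,
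$$\gamma_{\delta_c}(\tau)\ge\frac m{m+2}\cdot\frac{(p-2)^2}{(m-1)^2(v+\tau)}.\tag{4.2}$$

iii) If $\delta=[1-s(F)/F]\hat\beta_0$ is minimax and $s(F)\to\ell\in[0,\infty]$ as $F\to\infty$, then
$$\ell\le2c(1+r)=\frac{2(p-2)}{n-p+2}\cdot\frac{n-2}{n-p-1},\tag{4.3}$$
and $K(\delta)\le x(2-x)K_0$, where $x=\ell/[c(1+r)]$. Equality in (4.3) is attained by a minimax estimator with increasing $s$.

**PROOF.** i) First suppose that $t$ is smooth and bounded away from zero, with $Ft'$ bounded. Put $b_0=t/F$ and $\omega=1+rb_0\ge1$. Then (4.1) has $b=(1+r)b_0/\omega$, and Lemma 4.1 applies with
$$\begin{aligned}\frac{\omega^2\mathcal D}{(1+r)^2}&=2pb_0+rpb_0^2-(m-2)tb_0+\frac{4(t'-b_0)(1+t)}\omega\\&\ge b_0\,[2(p-2)-(m+2)t+rpb_0]\ \ge\ 0.\end{aligned}\tag{4.4}$$
A general $t$ is an almost everywhere limit of such functions, obtained by smoothing $\max(t,c/j)$ on the logarithmic scale. Since $0\le b\le(1+r)/r$, the risks converge.

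ii) For $t=c$, (4.4) gives $\mathcal D\ge(p-2)(1+r)b$. Thus
$$\gamma_{\delta_c}(\tau)\ge\frac{p-2}{m-1}\,E_\tau^*\frac{(1+r)cS}{|z|^2+rcS}.$$
As $\tau\to\infty$ along a ray, $|z|^2/\tau$ converges to a $\chi^2_N$ variable independent of $S$. Fatou's lemma gives $K(\delta_c)\ge K_0$. Also, by Jensen's inequality,
$$E_\tau^*\frac S{|z|^2+rcS}=E_\tau^*\frac m{|z|^2+rc\chi^2_{m+2}}\ge\frac m{p+N\tau+r(p-2)}\ge\frac m{N(v+\tau)} .$$
This proves (4.2).

iii) Put $T=\lambda|z|^2\sim\chi^2_p$, so that $F=(1+g)T/S$. Dropping the term $-rb^2$ from (3.7) gives
$$0\le N(1+g)\bar\gamma_\delta(g)\le E[2(1+r)S\,s(F)-S^2s(F)^2/T].$$
The integrand is at most $(1+r)^2T$. The reverse Fatou lemma therefore excludes $\ell=\infty$ and yields
$$0\le\limsup_{g\to\infty}g\bar\gamma_\delta(g)\le\frac mN\Big[2(1+r)\ell-\frac{\ell^2}c\Big]=x(2-x)K_0\,EY^{-1}.$$
This proves (4.3). Since $\gamma_\delta\ge0$, Fatou's lemma gives $\liminf g\bar\gamma_\delta(g)\ge K(\delta)EY^{-1}$, and the bound on $K(\delta)$ follows.

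Finally, $t\equiv2c$ in (4.1) gives $s(F)=2c(1+r)F/(F+2rc)$, which attains (4.3). ∎

In the class (1.1) we have $x\le2/(1+r)$. If $p>n/2$, then $r>1$, and part iii) gives $K(\delta)\le4rK_0/(1+r)^2$. This is the fraction stated in the introduction.

The estimator $\delta_c$ belongs to the two-parameter rational family considered by Stein (1960). For large $p$ and $m$, its factor is close to the cross-validated factor of Breiman and Friedman (1997) and to the adaptive factor of Dicker (2013).

## 5. Bounds for All Minimax Estimators of β.

The two theorems of this section place no restriction on the form of the competing estimator.

**THEOREM 5.1.** The maximum of $K(\delta)$ over minimax estimators of Stein's form is $K_0$, and $\delta_c$ attains it. Over all minimax estimators,
$$K_0\le K^*\le\frac{K_0}{1-\epsilon^2}\le\Big[1+\frac1{m(m-2)}\Big]K_0 .$$

**THEOREM 5.2.** For every minimax estimator $\delta$ there is one estimator $\delta'$ of Stein's form such that
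$$\bar\gamma_{\delta'}(g)\ge(1-\epsilon^2)\,\bar\gamma_\delta(g)\qquad\text{for all }g>0 .$$

The proofs rest on two lemmas.

**LEMMA 5.3.** For $0\le\lambda\le1$, $\ \operatorname{tr}(W^2D_\lambda^{-1})\operatorname{tr}D_\lambda\le v^2/(1-\epsilon^2)$.

**PROOF.** By (3.4), the ratio of the largest to the smallest $P_i/W_i$ is
$$\frac{m(n-3)}{(m-2)(n-1)}=\frac{1+\epsilon}{1-\epsilon}.$$
The corresponding ratio for the numbers $\lambda+(1-\lambda)P_i/W_i$ is no larger. Apply Kantorovich's inequality to these numbers with weights $W_i/v$. ∎

By a *field* we mean a map $\psi:\mathbb R^p\setminus\{0\}\to\mathbb R^p$ that is homogeneous of degree $-1$ and square integrable on the unit sphere.

Let $w=w(\zeta)$ be bounded with $\inf w>0$, and put $M(\xi)=E^*(wH\mid\xi)$. Call $w$ *regular* if $M$ is continuously differentiable away from $0$, with first derivatives bounded by a constant times $(1+|\xi|^2)/|\xi|$. For such $w$ define
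$$J=M\xi-\operatorname{div}M,\qquad Q_w(\psi)=E^*[2J'\psi(\xi)-\psi(\xi)'M\psi(\xi)],$$
where $(\operatorname{div}M)_i=\sum_j\partial_jM_{ij}$. Since $p\ge3$, $J$ is square integrable. By (3.5), $M\succeq(\inf w)P$.

**LEMMA 5.4.** If $\delta$ is minimax and $w$ is regular, there is a field $\psi$ with
$$K(\delta)\,E^*(w/|\zeta|^2)\le\frac m{m+2}\,Q_w(\psi).\tag{5.1}$$
If $\delta$ has Stein's form, $\psi$ can be taken to be a constant multiple of $\xi/|\xi|^2$.

**PROOF.** Take $k$ from Lemma 3.1, or the function $k=bz$ of $\delta$ itself if it has Stein's form. Put $h=1+g$ and $I(h)=hE^*[wG_k(\sqrt g\,\zeta)]\ge0$. By Fatou's lemma, the left side of (5.1) is at most $\liminf_{h\to\infty}I(h)$.

Let $y=z/\sqrt h\sim N(0,I)$ and $\chi_h(y,S)=\sqrt h\,k(\sqrt h\,y,S)$. Normal integration by parts in $\xi$, given $z$, yields
$$E^*[M(\xi-\sqrt g\,e)\mid z]=E^*[\operatorname{div}M\mid z].$$
Hence (3.3) becomes
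$$I(h)=E^*[2J_h'\chi_h-\chi_h'M_h\chi_h],\qquad J_h=\sqrt{h/g}\;E^*(J\mid y),\quad M_h=E^*(M\mid y).$$
Given $y$, the vector $\xi$ is $N(\sqrt{1-\lambda}\,y,\lambda I)$. As functions of $y$, therefore, $J_h\to J$ in $L^2$, and $M_h\to M$ uniformly on compact sets that avoid $0$. Since $I(h)\ge0$ and $M_h\succeq(\inf w)P$, the functions $\chi_h$ are bounded in $L^2$ for large $h$.

For a compact set $\Omega$ avoiding $0$, it follows that
$$I(h)\le Q^\Omega(\chi_h)+o(1),\qquad Q^\Omega(\chi)=E^*[2J(y)'\chi-1_\Omega(y)\,\chi'M(y)\chi].$$
The functional $Q^\Omega$ is concave and continuous on $L^2$, and so is weakly upper semicontinuous. Let $\chi$ be a weak limit point, as $j\to\infty$, of the averages
$$\frac1{\log j}\int_j^{j^2}\chi_h\,\frac{dh}h .$$
Then $\liminf I(h)\le Q^\Omega(\chi)$ for every $\Omega$. By monotone convergence the indicator may be removed.

For $a>0$ we have
$$a\chi_h(ay,S)=\chi_{a^2h}(y,S),\qquad \chi_h(ay,a^2S)=a\chi_h(y,S).$$
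Replacing $h$ by $a^2h$ changes the averages by $O(1/\log j)$ in $L^2$. Testing against functions of compact support, we obtain $a\chi(ay,S)=\chi(y,S)$ and $\chi(ay,a^2S)=a\chi(y,S)$ almost everywhere. Thus $\chi=S\psi(y)/(m+2)$ for a field $\psi$. The first two moments of $S/(m+2)$ both equal $m/(m+2)$, which gives (5.1).

For Stein's form, every $\chi_h$ lies in the closed subspace of functions $f(|y|,S)y$, and so does $\chi$. ∎

**PROOF OF THEOREM 5.1.** Take $w=1$, so that $M=P+\mathcal L(\xi\xi')$. Applying the Laplacian to $\mathcal L(\xi\xi')\xi=0$ gives $\operatorname{div}\mathcal L(\xi\xi')=-\mathcal L(I)\xi$. Hence $J=W\xi$. As $E^*|\xi|^{-2}=1/(p-2)$,
$$Q_1(\psi)=\Big\langle2u'W\psi(u)-\frac{\psi(u)'P\psi(u)}{p-2}-\psi(u)'\mathcal L(uu')\psi(u)\Big\rangle.\tag{5.2}$$
Among multiples of $\xi/|\xi|^2$, the maximizer and the maximum are
$$\psi_0=(p-2)(1+r)\frac\xi{|\xi|^2},\qquad Q_1(\psi_0)=\frac{(p-2)N}{(m-1)^2}=\frac{m+2}mK_0\,EY^{-1}.\tag{5.3}$$
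Lemma 5.4 and Theorem 4.2 now prove the assertion about Stein's form.

For an arbitrary field, drop the last term of (5.2) and maximize pointwise. Lemma 5.3 with $\lambda=0$ gives
$$Q_1(\psi)\le\frac{p-2}p\operatorname{tr}(W^2P^{-1})\le\frac{Q_1(\psi_0)}{1-\epsilon^2}.$$
Lemma 5.4 and (1.3) finish the proof. ∎

**PROOF OF THEOREM 5.2.** Take $k$ from Lemma 3.1. Let $\langle\cdot\rangle$ average over the direction of $z$, with $|z|$ and $S$ fixed, and put
$$b=(1-\epsilon^2)\,\frac{\langle z'Wk\rangle}{\langle z'Wz\rangle}.$$
By (3.1), $b$ is a function of $F$ alone, and it does not involve $g$. The Cauchy–Schwarz inequality gives
$$\langle z'Wk\rangle^2\le\langle k'D_\lambda k\rangle\,\frac{|z|^2}p\operatorname{tr}(W^2D_\lambda^{-1}).$$
With Lemma 5.3, this implies $b^2\langle z'D_\lambda z\rangle\le(1-\epsilon^2)\langle k'D_\lambda k\rangle$ for every $\lambda$.

Now replace $k$ by $bz$ in (3.6). The linear term is multiplied by $1-\epsilon^2$. The subtracted term in $D_\lambda$ is multiplied by at most $1-\epsilon^2$, and the subtracted term in $\mathcal L$ disappears. Hence $\delta'=[1-b(F)]\hat\beta_0$ has the required property. ∎

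## 6. The Exact Asymptotic Advantage over Stein's Form.

We now show that the gap allowed by Theorem 5.1 is real, and we determine its size for large samples.

**THEOREM 6.1.** For fixed $p\ge3$, as $n\to\infty$,
$$\frac{K^*}{K_0}=1+\frac{2(p^2-1)}{3(p+2)}\,n^{-4}+o(n^{-4}).$$

The upper bound comes from a small change in the prior, and the lower bound from a small change in $\delta_c$. In this section $n$ is large, and constants do not depend on $n$. Put
$$\Lambda=\operatorname{diag}(p+1-2i),\qquad q(\xi)=\xi'\Lambda\xi/|\xi|^2,\qquad \kappa=\frac{m+2}mK_0\sim\frac{(p-2)^2}{n^2}.$$
Since $\operatorname{tr}\Lambda=0$,
$$\langle q^2\rangle=\frac{2\operatorname{tr}\Lambda^2}{p(p+2)}=\frac{2(p^2-1)}{3(p+2)}.\tag{6.1}$$
By (3.4), $nW\to I$, $nP\to I$, and
$$\frac{(1+r)P_i}{W_i}=\frac{(n-2)(n-p-2)(n-i)}{(n-1)(n-p-1)(n-i-2)}=1-\frac{p+1-2i}{n^2}+O(n^{-3}).$$
Therefore
$$n^3[W-(1+r)P]\to\Lambda.\tag{6.2}$$

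We shall use the following facts about $U\sim\mathcal B_\nu$, with $\nu=n$ or $n-3$. The matrix $U/\sqrt n$ tends to $I$ in probability. Every fixed moment of it, and of its inverse, is bounded for large $n$. Indeed, the entries of the inverse are polynomials in the off-diagonal entries and in the reciprocals of the diagonal ones.

For a smooth field $\psi$ and $U\sim\mathcal B_n$, define
$$\Gamma_\psi(\theta)=E\big[2\operatorname{tr}\{B^{-1}\nabla\psi(U\theta)\}-\psi(U\theta)'B^{-1}\psi(U\theta)\big].$$
This function is homogeneous of degree $-2$. Integration by parts and the change of measure used in (3.3) give
$$Q_w(\psi)=E^*[w\,\Gamma_\psi(\zeta)].\tag{6.3}$$
For $\psi=\psi_0$, the integrand of $\Gamma_\psi$ depends only on $\operatorname{tr}A_{22}^{-1}$, $\theta'A_{22}\theta$ and $|\theta|$. So $\Gamma_{\psi_0}$ is constant on the unit sphere, and by (5.3) and (6.3) its value there is $\kappa$.

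**LEMMA 6.2.** $K^*/K_0\le1+\langle q^2\rangle n^{-4}+o(n^{-4})$.

**PROOF.** Take
$$w=1+\frac{p-2}{2n^2}\,q(U_0^{-1}\xi),$$
which is a function of $\zeta$ by Lemma 3.2. Then
$$M=P+\mathcal L(\xi\xi')+\frac{p-2}{2n^3}Z_n,\qquad Z_n(\xi)=E^*[q(U_0^{-1}\xi)\,nH\mid\xi].$$
Here $nH$ equals $\operatorname{adj}(B_0/n+\xi\xi'/n)$ times a constant tending to one. The gradient of $q(U_0^{-1}\xi)$ is bounded by a constant times $\|U_0\|\|U_0^{-1}\|/|\xi|$. The moment bounds therefore give, for $\xi\ne0$,
$$Z_n\to qI,\qquad \operatorname{div}Z_n\to\nabla q,\qquad \|Z_n\|+|\xi|\,\|\nabla Z_n\|\le\text{const}\,(1+|\xi|^2).$$
In particular, $w$ is regular.

Put $\varrho(u)=E^*[(J-M\psi_0)/|\xi|\ \mid\ \xi/|\xi|=u]$. The first two terms of $M$ contribute $[W-(1+r)P]u$ to $\varrho$. Also $\nabla q=2(\Lambda u-qu)/|\xi|$. By (6.2) and dominated convergence, boundedly in $u$,
$$n^3\varrho(u)\to\Lambda u+\frac{p-2}2\Big[qu-\frac{2(\Lambda u-qu)}{p-2}-qu\Big]=q(u)\,u .$$
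For any field $\chi$, the inequality $M\succeq(\inf w)P$ now yields
$$\begin{aligned}Q_w(\psi_0+\chi)-Q_w(\psi_0)&\le2\langle\varrho'\chi\rangle-\frac{(\inf w)\min_iP_i}{p-2}\langle|\chi|^2\rangle\\&\le(p-2)\langle q^2\rangle n^{-5}(1+o(1)),\end{aligned}$$
uniformly in $\chi$. By (6.3), $Q_w(\psi_0)=\kappa E^*(w/|\zeta|^2)$, and $E^*(w/|\zeta|^2)\sim n/(p-2)$. Lemma 5.4 gives the result. ∎

**LEMMA 6.3.** Put $\chi_0=(p-2)q(\xi)\xi/|\xi|^2$. There are smooth functions $f_1,f_2$, homogeneous of degree zero and independent of $n$, such that
$$\psi=\psi_0+n^{-2}\chi_0+n^{-3}\nabla f_1+n^{-4}\nabla f_2\tag{6.4}$$
satisfies $\Gamma_\psi(u)=\kappa\,[1+\langle q^2\rangle n^{-4}+o(n^{-4})]$ uniformly on the unit sphere.

**PROOF.** By homogeneity, $n^2\Gamma_\psi$ is given by the formula for $\Gamma_\psi$ with $\bar U=U/\sqrt n$ in place of $U$. For a fixed smooth field $\chi$, let $\mathcal A_n\chi$ be the part of $n^2\Gamma_{\psi_0+\chi}$ that is linear in $\chi$.

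Expand its integrand about $\bar U=I$ through order four. The moments of $\bar U-I$ have expansions in powers of $1/n$, and so does the coefficient of $\psi_0$. On the event $\|\bar U-I\|\le\frac12$, the remainder has expectation $O(n^{-5/2})$. The complementary event has exponentially small probability, and its contribution is negligible by the moment bounds. Thus, uniformly on the sphere,
$$\mathcal A_n\chi=\mathcal A^{(0)}\chi+n^{-1}\mathcal A^{(1)}\chi+n^{-2}\mathcal A^{(2)}\chi+o(n^{-2}),$$
with smooth coefficients, and
$$\mathcal A^{(0)}\chi=2\operatorname{div}\chi-2(p-2)u'\chi .$$
We have $\mathcal A^{(0)}\chi_0=0$. For $f$ of degree zero, $\mathcal A^{(0)}\nabla f=2\Delta_Sf$, where $\Delta_S$ is the Laplacian of the sphere. Hence, for (6.4),
$$\begin{aligned}n^2(\Gamma_\psi-\kappa)={}&n^{-3}\big[\mathcal A^{(1)}\chi_0+2\Delta_Sf_1\big]\\&+n^{-4}\big[\mathcal A^{(2)}\chi_0+\mathcal A^{(1)}\nabla f_1-|\chi_0|^2+2\Delta_Sf_2\big]+o(n^{-4}).\end{aligned}$$
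Every smooth function of mean zero on the sphere is $\Delta_S$ of a smooth function. Choose $f_1$, and then $f_2$, to make both brackets constant. The oscillation of $\Gamma_\psi$ on the sphere is then $o(n^{-6})$.

It remains to compute one average of $\Gamma_\psi$. Put $\chi=\psi-\psi_0$. Use (5.2), (6.2), and $0\preceq\mathcal L(uu')\preceq W-P=o(1/n)$ to get
$$\begin{aligned}Q_1(\psi)-Q_1(\psi_0)&=\Big\langle2u'[W-(1+r)P]\chi-\frac{\chi'P\chi}{p-2}-\chi'\mathcal L(uu')\chi\Big\rangle\\&=(p-2)\langle q^2\rangle n^{-5}+o(n^{-5}).\end{aligned}$$
By (6.3), dividing by $EY^{-1}\sim n/(p-2)$ gives a weighted average of $\Gamma_\psi-\kappa$ over the sphere. That average is $\kappa\langle q^2\rangle n^{-4}+o(n^{-6})$. ∎

**LEMMA 6.4.** Let $\psi$ be given by (6.4), and let $\delta$ be the estimator (3.1) with
$$k(z,S)=\frac S{m+2}\cdot\frac F{F+rc}\,\psi(z).$$
For all large $n$, $\delta$ is minimax and $K(\delta)=\frac m{m+2}\min_u\Gamma_\psi(u)$.

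**PROOF.** Put $\bar S=S/(m+2)$. The function $k$ is Lipschitz in $z$, and $|k|+|z|\,\|\nabla k\|\le\text{const}\,\bar S/|z|$. Integration by parts in (3.2) gives
$$G_k(\theta)=E[2\operatorname{tr}(B^{-1}\nabla k)-k'B^{-1}k].\tag{6.5}$$
We use the elementary bounds
$$E(|z|^{-s}\mid U)\le\text{const}\,(1+|U\theta|)^{-s}\quad(0<s<p),\qquad |U\theta|^2\ge\tau/\|B^{-1}\|.\tag{6.6}$$

Replacing $\psi$ by $\psi_0$ gives the estimator $\delta_c$. The difference $\psi-\psi_0$ and its derivatives are $O(n^{-2})$ on the sphere. By (6.5), (6.6) with $s=2$, and the moment bounds,
$$|G_k(\theta)-\gamma_{\delta_c}(\tau)|\le\frac{\text{const}}{n^2}\,E\frac{\|B^{-1}\|(\bar S+\bar S^2)}{|z|^2}\le\frac{\text{const}}{n^3(1+n\tau)}.$$
By (4.2), $\gamma_{\delta_c}(\tau)$ is at least a positive constant times $1/[n(1+n\tau)]$. So for large $n$ we have $G_k>0$ everywhere, and $\delta$ is minimax.

Fix such an $n$, and let $\tau\to\infty$ with $\theta/\sqrt\tau\to u$. Then $\tau$ times the integrand of (6.5) converges almost surely to
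$$2\bar S\operatorname{tr}\{B^{-1}\nabla\psi(Uu)\}-\bar S^2\psi(Uu)'B^{-1}\psi(Uu).$$
It is bounded in $L^{5/4}$, by (6.6) with $s=5/2$. Hence $\tau G_k(\theta)\to\frac m{m+2}\Gamma_\psi(u)$. Since $\gamma_\delta(\tau)=\inf_{|\theta|^2=\tau}G_k(\theta)$ and the sphere is compact, the value of $K(\delta)$ follows. ∎

**PROOF OF THEOREM 6.1.** Lemma 6.2 gives the upper bound. Lemmas 6.3 and 6.4 give the matching lower bound. The coefficient is (6.1). ∎

## 7. Estimators of α and β.

Let $\alpha=\mu^{(1)}-\beta'\mu^{(2)}$. Stein's loss for the pair is
$$\big\{[\hat\alpha-\alpha+(\delta-\beta)'\mu^{(2)}]^2+(\delta-\beta)'\Sigma_{22}(\delta-\beta)\big\}/\sigma^2.\tag{7.1}$$
Guaranteed savings are now measured from the risk of the least squares pair.

**THEOREM 7.1.** Under (7.1), if $\delta$ is a function of $A$, the pair $(\bar X^{(1)}-\delta'\bar X^{(2)},\delta)$ has guaranteed saving $\frac{n+2}{n+1}\gamma_\delta$. Every estimator of $(\alpha,\beta)$ with nonnegative guaranteed saving is matched or exceeded, at every $\tau$, by one such pair. Thus the results of Sections 4–6 hold for (7.1), with all savings multiplied by $(n+2)/(n+1)$.

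**PROOF.** The loss is a positive definite quadratic form in the error, so the proof of Lemma 3.1 applies. An equivariant pair has $\delta=\delta(A)$ and $\hat\alpha=\bar X^{(1)}-\delta'\bar X^{(2)}+f(A)$ for some $f$. Since $\bar X$ and $A$ are independent, its risk is
$$\frac1{n+1}+\frac{n+2}{n+1}R(\delta;\mu,\Sigma)+\frac{Ef^2}{\sigma^2}.$$
This is smallest for $f=0$. ∎

## 8. Concluding Remarks.

The minimaxity proof of Lin and Bodo sets $\Sigma_{22}=A_{22}$ inside an expectation conditional on $A_{22}$. Conditional domination can in fact fail (Huber and Leeb, 2013). None of the proofs above uses that argument.

The bound (4.3) concerns the limit of the shrinkage function. It does not make every monotone function below it minimax. For a constant $s$, the saving at $\beta=0$ is $m(2s-s^2/c)/(m-1)$, so $s\le2c$ remains necessary. The denominator in (4.1) is what permits the larger limit.

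Three limitations should be noted. We have not determined $K^*$ exactly at a given $n$. Theorem 5.2 compares averaged savings, and it does not assert that $\delta'$ is minimax. The case $n=p+2$ is not covered.
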